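\documentclass[onecolumn, prl, aps]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\tilde O}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\head}[1]{\par\medskip\noindent{\sf\textbf{#1}}\par\nobreak\noindent\ignorespaces}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\begin{document}

\title{A deep-layered machine that repeats one layer keeps its Occam's razor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
A Boolean machine of width $k$ with independent random layers develops its full
simplicity bias after roughly $2^k$ layers, and then collapses onto the constant functions.
We ask what happens when a single random layer is repeated instead.
We measure the complexity of an output $F$ of Hamming weight $w$ by $K=\log_2\binom{2^k}{w}$.
We prove that the law $\Pr(F)=2^{-K+O(k)}$ holds for all outputs exactly when the depth is
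at least of order $\sqrt{2^k/k}$. In particular, it never breaks down.
For large $k$ and depths of at least $k^2$, we find the exponential rate of approach in closed form.
At infinite depth the machine also detects arithmetic:
a fixed rational density $w/2^k$ between $1/2$ and $1$ is more likely than
a typical irrational one by a factor $2^{k/4+o(k)}$.
\end{abstract}

\maketitle

\noindent
When the parameters of a complex system are drawn at random, its behavior is often far from random.
Outputs with short descriptions turn up exponentially more often than others,
in models ranging from RNA folding \cite{Dingle} to neural networks \cite{Mingard}.

Fink recently traced this bias to composition \cite{FinkExact,FinkOccam}.
His machine has $n$ layers of $k$ nodes, and each node is an independent random Boolean function of the previous layer.
At depths of order $2^k$, an output has probability $2^{-K+O(k)}$,
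where $K$ is an effective complexity set by its Hamming weight.
The law is transient. With more layers, only true and false survive.

Many systems do not draw a new rule at each step.
A gene regulatory network \cite{Kauffman} or a recurrent neural network applies one rule again and again.
Does a machine that repeats its layer have the same Occam's razor?
There is reason to expect so.
For infinitely wide neural networks and sparse circuits, Mozeika, Li and Saad found that
repeated and independent layers give the same distribution of functions \cite{Mozeika}.

Here we prove that, for Fink's machine, the two differ in three ways.
With a repeated layer, the $2^{-K}$ law sets in at depth $\sqrt{2^k/k}$,
whereas independent layers need at least the square of this.
The law then holds at every greater depth.
And at infinite depth, the correction to it depends on whether
the fraction of true entries in the truth table is rational.

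\head{Recurrent machine}
Set $\ell=2^k$, and call the $\ell$ settings of a layer its states.
A layer of $k$ independent random Boolean functions is a uniformly random map $f$ from states to states.
The top node is an independent random function $g$, which gives each state a fair sign,
$+1$ for true and $-1$ for false.
The recurrent machine of depth $n$ has output
\begin{equation*}
F=g\circ f^n .
\end{equation*}

Let $w$ be the number of states at which $F=+1$, and let $q_w(n)$ be its distribution.
We also use the sum $S=2w-\ell$ of all the outputs and the imbalance $y=|S|/\ell$.
Relabeling the states does not change the law of $(f,g)$, so functions of equal weight are equally likely:
\begin{equation}
\Pr(F)=q_w(n)\,2^{-K},\qquad K=\log_2\binom{\ell}{w}.
\label{PF}
\end{equation}
This $K$ is the effective complexity used in \cite{FinkOccam}.
It is within $O(k)$ of the Kolmogorov complexity for almost all functions of each weight,
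though not for structured ones such as parity.
By eq.~(\ref{PF}), the $2^{-K}$ law amounts to $q_w(n)\ge\ell^{-O(1)}$.

The graph of $f$ splits into components, each a cycle with trees feeding into it.
We call the length of the cycle the period of the component.
The nonempty preimages of states under $f^n$ are the fibers, and $F$ gives each fiber an independent sign.
Fibers merge as $n$ grows.
By depth $\ell$ every state has reached a cycle, where $f$ is one-to-one, and merging stops.
Thus $q_w(n)$ is the same for all $n\ge\ell$, and we call it $q_w$.

For example, take $k=2$.
The final fiber sizes $(4)$, $(3,1)$, $(2,2)$, $(2,1,1)$ and $(1,1,1,1)$
occur for 64, 48, 48, 72 and 24 of the 256 maps, which gives
\begin{equation*}
(q_0,\ldots,q_4)=(133,72,102,72,133)/512 .
\end{equation*}

\head{Onset of simplicity bias}
Define a function $J$ on $[0,1]$ parametrically by
\begin{equation}
y=\frac{\theta-\sin\theta\cos\theta}{\theta-\tan\theta},\qquad
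J=\frac{2\theta^3}{\theta-\tan\theta},\qquad \frac{\pi}{2}<\theta<\pi .
\label{J}
\end{equation}
Both expressions increase with $\theta$, the first because $1-y=\sin^2\theta/(1-\theta\cot\theta)$.
So $J$ rises continuously from $J(0)=0$ to $J(1)=2\pi^2$.

Our first result is that, for each $\varepsilon>0$, there are constants $C$ and $k_0$ such that
\begin{equation}
\Big|\ln q_w(n)+J(y)\frac{\ell}{n^2}\Big|\le\varepsilon\frac{\ell}{n^2}+Ck
\label{Onset}
\end{equation}
for all $k\ge k_0$, all $n\ge k^2$ and all $w\in[0,\ell]$.
For $n<k^2$, the probability $q_w(n)$ obeys the upper bound that eq.~(\ref{Onset}) gives at depth $k^2$.
We prove this, and the results of the next section, in the \emph{Proof} section.

It follows that, along any sequence of depths $n=n(k)$,
\begin{equation}
\Pr(F)=2^{-K+O(k)}\ \text{for all }F
\quad\Longleftrightarrow\quad
n=\Omega\big(\sqrt{2^k/k}\,\big).
\label{Threshold}
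\end{equation}

Independent layers are much slower.
There $w$ is obtained from $\ell/2$ by $n+1$ rounds of binomial resampling \cite{FinkExact},
so Hoeffding's inequality gives $q_w(n)\le\exp[-y^2\ell/(2n+2)]$.
The law therefore needs a depth of at least order $2^k/k$.
It fails again once $n\gg k2^k$, since a nonconstant output has probability at most $\ell(1-1/\ell)^n$.

Why does repetition turn $1/n$ into $1/n^2$?
Independent layers must each pay for their own share of the imbalance.
A repeated layer pays once and is used $n$ times.
The rate $J$ is attained by a map that puts a fraction $y$ of the states within $n$ steps of one fixed point.
These states share an output, and the outputs of the rest cancel.
The number of states $j$ steps from the fixed point is about $(\ell/n)\,\psi_\theta(j/n)^2$, where
\begin{equation}
\psi_\theta(t)=\sqrt{\frac{2\theta}{\theta-\tan\theta}}\times
\begin{cases}
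\sin\theta t, & t\le1,\\
\sin\theta\; e^{(t-1)\theta\cot\theta}, & t\ge1.
\end{cases}
\label{Psi}
\end{equation}
This is the ground state of a particle in a square well next to a hard wall.
It is continuously differentiable, and direct integration gives
\begin{equation}
\int_0^\infty\psi_\theta^2=1,\qquad
\int_0^1\psi_\theta^2=y,\qquad
2\int_0^\infty\psi_\theta'^{\,2}=J .
\label{Integrals}
\end{equation}

\head{Infinite depth}
We now take $n\ge\ell$. There is a constant $C$ such that, for every $k$ and $w$,
\begin{equation}
q_w\ge C^{-1}\ell^{-3/2}.
\label{Floor}
\end{equation}
So every output has probability between $2^{-K-3k/2-O(1)}$ and $2^{-K}$.
The constant functions, far from taking over, have $q_0=q_\ell\sim2/\ell$.

The finer structure is governed by short cycles.
Reading the signs around a cycle of length $c$ gives a word $a\in\{\pm1\}^c$.
We attach to each word its mean, its centered partial sums and their variance:
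\begin{equation*}
M=\frac1c\sum_{i=1}^c a_i,\qquad
A_i=\sum_{j=1}^i(a_j-M),\qquad
\sigma^2=\frac1c\sum_{i=1}^cA_i^2-\Big(\frac1c\sum_{i=1}^cA_i\Big)^2 .
\end{equation*}
Sums over $a$ run over words of all lengths $c\ge1$.

First, for fixed $0<y_1<y_2\le1$,
\begin{equation}
\lim_{k\to\infty}\sqrt\ell\,\Pr\Big(y_1\le\frac S\ell\le y_2\Big)=\int_{y_1}^{y_2}\phi(y)\,dy,
\qquad
\phi(y)=\frac{1}{\sqrt{2\pi y^3}}\sum_{a:\,M>y}\frac{2^{-c}M}{\sqrt{M-y}} .
\label{Density}
\end{equation}
Every rational in $(0,1]$ is the mean of a word.
The limiting density therefore diverges just below every such rational, and is unbounded on every interval.

Second, we can resolve these singularities down to single Hamming weights.
Fix $y\in(0,1)$ and let $w=\lfloor(1+y)\ell/2\rfloor$. Then
\begin{equation}
\lim_{k\to\infty}\ell^{5/4}q_w=\frac{\Gamma(1/4)}{2^{3/4}\pi\sqrt y}\sum_{a:\,M=y}\frac{2^{-c}}{\sqrt\sigma}.
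\label{Peaks}
\end{equation}
Like Thomae's function, the right side is positive at each rational and zero at each irrational.
The only words that contribute have lengths divisible by the denominator of $(1+y)/2$.

Third, suppose that $y$ is irrational and not a Liouville number.
This means that, for some $D$, every fraction $i/j$ with $j\ge2$ has $|y-i/j|\ge j^{-D}$,
which is true of almost every $y$. Then, for the same choice of $w$,
\begin{equation}
C^{-1}\ell^{-3/2}\le q_w\le k^{O(1)}\,\ell^{-3/2}.
\label{Background}
\end{equation}
Thus the exponent in eq.~(\ref{Floor}) is sharp,
and each rational peak stands a factor $2^{k/4+o(k)}$ above the background.
Weights below $\ell/2$ follow from $q_w=q_{\ell-w}$.

\head{Discussion}
Table I sets the two machines side by side.
With independent layers, the $2^{-K}$ law is a stage on the way to collapse.
With one repeated layer it is the final state, reached with far fewer layers and $n$ times fewer random bits.
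This does not contradict the equivalence in \cite{Mozeika},
which takes the width to infinity with the depth and the number of arguments fixed.
It shows that the equivalence does not extend to the probabilities of
whole truth tables when the width equals the number of arguments.

\begin{center}
\begin{tabular}{lll}
 & \emph{Independent layers}\qquad\qquad & \emph{One repeated layer}\\
$-\ln q_w(n)$, fixed $y>0$, $k^2\le n\ll\sqrt{\ell/k}$\qquad\qquad & at least $y^2\ell/(2n+2)$ & $\sim J(y)\,\ell/n^2$\\
Depth at which the law begins & at least order $2^k/k$ & order $\sqrt{2^k/k}$\\
$q_w$ at infinite depth, $y=1$ & $1/2$ & $\sim2/\ell$\\
$q_w$ at infinite depth, rational $y\in(0,1)$ & $0$ & order $\ell^{-5/4}$\\
$q_w$ at infinite depth, almost every $y$ & $0$ & $\ell^{-3/2+o(1)}$
\end{tabular}
\end{center}
\noindent TABLE I: \textbf{Independent and repeated layers.} Here $\ell=2^k$ and $y=|2w/\ell-1|$.
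\smallskip

The rational peaks are a second razor inside the first.
A function can be described by giving its weight and then its position among the functions of that weight.
The $2^{-K}$ law prices only the second part.
The recurrent machine also gives a discount of about $k/4$ bits on the first part when the density is a fixed fraction,
because a short cycle can enforce that fraction.

Permanence has a price.
With independent layers at depths of order $2^k$, a strongly unbalanced output has probability of order one \cite{FinkOccam}.
By eq.~(\ref{Density}), in the infinitely deep recurrent machine it has probability of order $2^{-k/2}$.
This is vastly more than for a uniformly random function, but the typical output is still nearly balanced.

The two machines are built on the annealed \cite{DerridaBessis} and quenched \cite{DerridaFlyvbjerg} random map models.
The cycles, basins and trees of a random map are classical \cite{DerridaFlyvbjerg,Flajolet},
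and we use their standard generating functions.
The endpoint $J(1)=2\pi^2$ matches the small-height tail in the R\'enyi--Szekeres law for random trees \cite{Renyi},
which was also derived by iterating a generating function near its critical point.
Unusually short plane trees were recently studied in \cite{AddarioBerry}.
We are not aware of earlier work on the rate $J(y)$ for the output, or on the rational peaks.
We have not determined the exact rate for $n<k^2$, the shape of the central peak at $y=0$,
or whether the powers of $k$ in eq.~(\ref{Background}) can be removed.

\head{Proof}
Steps 2--4 prove eq.~(\ref{Onset}), step 5 proves eq.~(\ref{Floor}),
and steps 6--9 prove eqs.~(\ref{Density})--(\ref{Background}).
The constant $C$ may change from line to line. By symmetry we take $w\ge\ell/2$.

\step{1. Weights and trees.}
We need machines on any number $v$ of states.
Give each pair $(f,g)$ on $v$ labeled states the weight $(2e)^{-v}/v!$.
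Their total weight is
\begin{equation*}
p_v=v^ve^{-v}/v!=(2\pi v)^{-1/2}\big(1+O(1/v)\big),\qquad p_0=1,
\end{equation*}
so the machines on $\ell$ states with Hamming weight $w$ have weight $p_\ell\,q_w(n)$.
Weights multiply under disjoint unions of distinguishable parts.

By a random tree we mean a Galton--Watson tree with $\Poi(1)$ offspring and independent fair signs.
It has $s$ vertices with probability $p_s/s$, which is of order $s^{-3/2}$.
Since a map is a permutation of rooted trees \cite{Flajolet}, the weights of the machines with $r$ cyclic states
form a probability distribution: a uniform permutation of $r$ points, with an independent random tree rooted at each.

We quote one result, due to Luczak and Winkler \cite{Luczak} and stated in this form in \cite[Theorem 2.1]{Lyons}.
\emph{The $\Poi(1)$ Galton--Watson trees conditioned to have $s=1,2,\ldots$ vertices
can be coupled so that each is obtained from the one before by adding a leaf.}

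\step{2. The upper bound in eq.~(\ref{Onset}).}
We may assume $n\le\ell$. Fix $\theta\in(\pi/2,\pi)$ and $\eta\in(0,1)$, and set
\begin{equation*}
\gamma=2\theta^2\cot^2\theta,\qquad \beta=\gamma+2\theta^2-\eta,\qquad
\mu=\gamma/n^2,\qquad\lambda=\beta/n^2 .
\end{equation*}
We bound $\E e^{\lambda S}$ using exponential generating functions in which a state $x$
carries the factor $ze^{\lambda F(x)}$ and the signs are averaged.

Give $x$ the queue $b=(g(f^nx),\ldots,g(fx))$, so that $F(x)=b_1$.
Each preimage of $x$ has the queue $b'=(b_2,\ldots,b_n,g(x))$.
Let $T_b(z)$ be the generating function of trees whose root has queue $b$.
Let $\B$ be the $2^n\times2^n$ matrix with
\begin{equation*}
B_{bb'}=\tfrac12\,z\,e^{\lambda b_1}e^{T_{b'}}\qquad\text{for } b'=(b_2,\ldots,b_n,\pm1),
\end{equation*}
and zeros elsewhere. Splitting a tree at its root gives $T=\B\mathbf 1$.
Differentiating gives $zT'=T+\B zT'$, and so $zT'=\sum_{j\ge1}\B^j\mathbf 1$.
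The sign patterns on a cycle correspond to closed walks on the queues. Hence
\begin{equation}
\sum_{v\ge0}p_v(ez)^v\,\E e^{\lambda S_v}=\exp\sum_{c\ge1}\frac{\operatorname{tr}\B^c}{c},
\label{GF}
\end{equation}
where $S_v$ is the output sum on $v$ states. All of these series have nonnegative coefficients.

To bound $T$, put $u_0=-\sqrt{2\mu}$ and
\begin{equation*}
\Psi_\pm(u)=u+u^2/2-\mu\pm\lambda,\qquad
V_b=\Psi_{b_1}\circ\cdots\circ\Psi_{b_n}(u_0).
\end{equation*}
Note that $\Psi_\pm(u_0)=u_0\pm\lambda$.
We claim that every composition of at most $n$ of these maps is $O(1/n)$ on $[u_0-\lambda,u_0+\lambda]$.
Each step lowers $u$ by at most $\lambda+\mu$, which gives the bound from below.
The maps are increasing for $u>-1$, so the largest values come from repeating $\Psi_+$.
In the variable $U=nu$, this is Euler's method with step $1/n$ for
\begin{equation*}
U'=U^2/2+2\theta^2-\eta,\qquad U(0)=2\theta\cot\theta .
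\end{equation*}
For $\eta=0$ the solution is $2\theta\cot(\theta(1-t))$, which blows up exactly at $t=1$.
For $\eta>0$ it blows up strictly later, so Euler's method stays bounded on $[0,1]$. This proves the claim.
By the chain rule, the compositions have first derivative $O(1)$ and second derivative $O(n)$.

Let $\Phi=\Psi_{b_2}\circ\cdots\circ\Psi_{b_n}$.
The two successors of $b$ have $V_{b'}=\Phi(u_0\pm\lambda)$.
Averaging over them cancels the term linear in $\lambda$ and leaves an error $O(n\lambda^2)$. Thus
\begin{equation*}
\ln\Big[\tfrac12\sum_{b'}\exp\big(e^{V_{b'}}-1\big)\Big]
=\Phi(u_0)+\tfrac12\Phi(u_0)^2+O(n^{-3})
=V_b+\mu-\lambda b_1+O(n^{-3}).
\end{equation*}
Set $z_j=\exp(-1-\mu-j\eta/n^2)$ for $j=1,2$. For large $n$ we obtain
\begin{equation*}
\tfrac12z_1e^{\lambda b_1}\sum_{b'}\exp\big(e^{V_{b'}}\big)\le e^{V_b}.
\end{equation*}
Induction on the height of the trees now gives $T_b(z_1)\le e^{V_b}=1+O(1/n)$.

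On the other hand, $T_b(z_2)\ge\mathcal T(z_2e^{-\lambda})=1-O(1/n)$,
where $\mathcal T=ze^{\mathcal T}$ is the ordinary tree function.
Since $T_b$ is convex in $\ln z$,
\begin{equation*}
z_2T_b'(z_2)\le\frac{n^2}{\eta}\big(T_b(z_1)-T_b(z_2)\big)=O(n).
\end{equation*}
At $z_2$ the entries of $\B$ are at most $\frac12(1+O(1/n))$, so $\operatorname{tr}\B^c=O(1)$ for $c\le n$.
Exactly one walk of length $n$ joins any two queues, so the entries of $\B^n$ are $O(2^{-n})$. Therefore
\begin{equation*}
\sum_{j\ge1}\operatorname{tr}\B^{n+j}\le C2^{-n}\sum_b\sum_{j\ge1}(\B^j\mathbf 1)_b=O(n).
\end{equation*}
So eq.~(\ref{GF}) is at most $n^C$ at $z=z_2$. Keeping only the term $v=\ell$ gives
\begin{equation*}
\E e^{\lambda S}\le\ell^Ce^{(\gamma+2\eta)\ell/n^2},\qquad
q_w(n)\le\ell^Ce^{-(\beta y-\gamma-2\eta)\ell/n^2}.
\end{equation*}

When $y$ corresponds to $\theta$ in eq.~(\ref{J}), we have $(\gamma+2\theta^2)y-\gamma=J(y)$,
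so $\beta y-\gamma-2\eta\ge J(y)-3\eta$. The bound only improves for larger $y$.
Since $J$ is continuous and $J(0)=0$, finitely many values of $\theta$ give the upper bound for all $w$.
Finally, $\E e^{\lambda S}=\E\prod_i\cosh(\lambda s_i)$, where the $s_i$ are the fiber sizes.
Merging fibers increases this product, so the bound at depth $k^2$ also holds at all smaller depths.

\step{3. Trees with a prescribed profile.}
Let $\psi$ be continuously differentiable on $[0,H]$ and positive on $(0,H]$, with $\psi(0)=0$ and $\psi'(0)>0$.
Fix $\delta,\eta>0$, and let $Z_j$ be the number of vertices at level $j$ of a random tree.
We claim that, if $n$ and $N$ exceed a constant $N_0$ and $\ln N\le\sqrt n$, then with probability at least
\begin{equation}
(nN)^{-C}\exp\Big[-N\Big(2\int_0^H\psi'^{\,2}+\frac{4\psi(H)^2}{\delta}+\eta\Big)\Big]
\label{Cost}
\end{equation}
the tree has height at most $(H+\delta)n$ and
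\begin{equation}
\sum_{j\le Hn}\big|Z_j-nN\psi(j/n)^2\big|\le\eta\,n^2N,\qquad
\sum_{j>Hn}Z_j\le4\delta\,\psi(H)^2n^2N .
\label{Profile}
\end{equation}

We change the measure, using a tilted form of the size-biased tree of \cite{LPP}.
In this step $o(1)$ refers to $n,N\to\infty$.
Write $h=\lfloor Hn\rfloor$, $\psi_j=\psi(j/n)$, $r_j=1+nN\psi_j^2$ and $d_j=r_{j+1}-r_j$.
Under the original law, $Z_{j+1}$ is $\Poi(Z_j)$.
Under the new law $Q$, let $Z_0=1$ and, for $j<h$,
\begin{equation*}
Z_{j+1}=1+\Poi(\Lambda_j),\qquad
\Lambda_j=\begin{cases}Z_j+d_j,&d_j\ge0,\\ Z_jr_{j+1}/r_j,&d_j<0.\end{cases}
\end{equation*}
Induction gives $\E_QZ_j\le r_j+j$ and $\E_Q(1/Z_j)\le1/r_j$.
The second bound uses $\E[1/(1+\Poi(\Lambda))]\le1/\Lambda$ and the concavity of $u/(1+d_ju)$ for $d_j\ge0$.
Together they give $\E_Q[(Z_j-r_j)^2/Z_j]\le j$. By Cauchy--Schwarz,
\begin{equation*}
\E_Q|Z_j-r_j|\le\sqrt{j(r_j+j)}=O(n\sqrt N).
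\end{equation*}
Let $\mathcal A$ be the event that the first bound in eq.~(\ref{Profile}) holds and $Z_h\le2nN\psi(H)^2$.
By Markov's inequality, $Q(\mathcal A)=1-o(1)$.

The log-likelihood ratio of one step is
\begin{equation*}
\ln(Z_{j+1}/Z_j)+(Z_{j+1}-1)\ln(\Lambda_j/Z_j)-\Lambda_j+Z_j .
\end{equation*}
The first terms telescope, so the relative entropy $\mathcal D$ of $Q$ is at most $\ln(r_h+h)+\sum_{j<h}D_j$, where
\begin{equation*}
D_j=\E_Q\Big[\Lambda_j\ln\frac{\Lambda_j}{Z_j}-\Lambda_j+Z_j\Big]
\le\E_Q\frac{(\Lambda_j-Z_j)^2}{2\min(\Lambda_j,Z_j)} .
\end{equation*}
We have $D_0\le r_1\ln r_1=o(N)$, because $r_1=1+O(N/n)$ and $\ln N\le\sqrt n$.
If $d_j\ge0$, then $D_j\le d_j^2/(2r_j)$.
If $d_j<0$, the same bound holds with an extra factor $(r_j+j)/r_{j+1}$.
This factor is $1+o(1)$, since $\psi$ is bounded away from zero wherever it decreases.
For $j\ge1$ we have $\psi_{j+1}/\psi_j=1+O(1/j)$, and hence
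\begin{equation*}
\frac{d_j^2}{2r_j}\le2nN(\psi_{j+1}-\psi_j)^2\big(1+O(1/j)\big).
\end{equation*}
Summing gives $\sum_jD_j\le(2\int\psi'^{\,2}+o(1))N$.
The entropy inequality $-\ln\Pr(\mathcal A)\le(\mathcal D+\ln2)/Q(\mathcal A)$
now gives eq.~(\ref{Cost}) for $\mathcal A$, without the middle term.

It remains to end the tree.
The survival probabilities $\pi_m=\Pr(Z_m>0)$ obey $\pi_{m+1}=1-e^{-\pi_m}\le\pi_m/(1+\pi_m/2)$,
so $\pi_m\le2/(m+2)$ and $\Pr(Z_m=0)\ge e^{-2/(m+1)}$.
On $\mathcal A$, all $Z_h$ lines therefore die within $\lfloor\delta n\rfloor$ further levels
with probability at least $e^{-4N\psi(H)^2/\delta}$.
Conditioning on this makes every offspring mean at most one,
so the expected number of further vertices is at most $\delta nZ_h$.
The second bound in eq.~(\ref{Profile}) then holds with probability at least $1/2$. This proves the claim.

\step{4. The lower bound in eq.~(\ref{Onset}).}
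Let $k^2\le n\le\ell$, so that $\ln N\le\sqrt n$ whenever $N\le\ell$.
Call a tree shallow if its height is at most $n$.
If its root is a fixed point of $f$, all of its states have the same output.

Apply step 3 to $\psi=\sqrt2\sin\pi t$, with $H=1-\delta$ and with $\delta$ and $\eta$ small.
Here $\psi(H)^2/\delta=O(\delta)$.
The tree obtained is shallow, and its size is as close as we like to $n^2N$ in ratio.
Given $s\in[1,\ell]$, take $N$ slightly larger than $\max(N_0,s/n^2)$, so that the size is at least $s$.
By the coupling in step 1, the chance of being shallow decreases with size. Hence
$\Pr(\text{shallow}\mid\text{size }s)\ge\Pr(\text{shallow, size}\ge s)$, and
\begin{equation}
\Pr(\text{shallow, size exactly }s)\ge\ell^{-C}e^{-(2\pi^2+\varepsilon)s/n^2}.
\label{Shallow}
\end{equation}

We build a machine from at most three independent random trees, making each root a fixed point.
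By step 1, $q_w(n)$ is at least $1/3!$ times the probability that
they contain exactly $w$ true states and $\ell-w$ false states.
Shallow trees of sizes $w$ and $\ell-w$, the second omitted if $w=\ell$, give
$q_w(n)\ge\ell^{-C}e^{-(2\pi^2+\varepsilon)\ell/n^2}$.
Since $\varepsilon$ is arbitrary, this settles the case of bounded $\ell/n^2$
and, by continuity of $J$, the case $y>1-\varepsilon$.

Otherwise, let $\xi$ be much smaller than $\varepsilon^4$.
From a fixed finite set, choose $\theta$ whose values of $y$ and $J$ are within $\xi$ of the target values.
Apply step 3 to $\psi_\theta$ with $N=(1-\varepsilon)\ell/n^2$, $\delta=1$, $H$ large and $\eta$ small.
By eq.~(\ref{Integrals}), with probability at least $\ell^{-C}e^{-(J(y)+\varepsilon)\ell/n^2}$ the tree has
\begin{equation*}
(1-\varepsilon)y\ell+O(\xi\ell)\ \text{ states at levels }j\le n,\qquad
(1-\varepsilon)(1-y)\ell+O(\xi\ell)\ \text{ at levels }j>n,
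\end{equation*}
and $O(\xi\ell)$ states on any single level.

Give the root the sign $+1$, so that the first group is true.
A state at level $j>n$ outputs the sign of its ancestor at level $j-n$.
The outputs of the second group thus add up to a sum of independent signs,
with coefficients that are each $O(\xi\ell)$ and total $O(\ell)$.
By Chebyshev's inequality, this sum is $O(\sqrt\xi\,\ell)$ with probability at least $1/2$.
The tree then has $(1-\varepsilon)w$ true and $(1-\varepsilon)(\ell-w)$ false states, up to errors $O(\sqrt\xi\,\ell)$.
Since $w\ge\ell-w\ge\varepsilon\ell/2$, both counts fall short of their targets, by at most $2\varepsilon\ell$ in total.
Two shallow trees make up the shortfalls exactly.
By eq.~(\ref{Shallow}) they cost a factor $\ell^{-C}e^{-O(\varepsilon)\ell/n^2}$.
This proves eq.~(\ref{Onset}).

\step{5. The floor.}
From here on the depth is at least $\ell$.
A random map has $r$ cyclic states with probability $(r/\ell)\prod_{i<r}(1-i/\ell)$.
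The output is true everywhere exactly when all of them have sign $+1$.
So $\ell q_\ell\to\sum_r r2^{-r}=2$.

For eq.~(\ref{Floor}), let $m=\ell-w\le w$.
If $m$ is bounded, one or two trees rooted at fixed points give $q_w\ge C^{-1}/\ell$.
Otherwise, consider machines with $r$ cyclic states, where $2\le r\le\kappa\sqrt m$ and $\kappa$ is a small constant.
Mark one cyclic state. Require that there be no fixed points
and that the unmarked trees have fewer than $m/2$ states in total.
This has probability at least $1/6$, because a random tree has $\E\min(\text{size},m)=O(\sqrt m)$.

Now grow the marked tree leaf by leaf, as in step 1.
A new leaf changes no existing output.
So at some size $s\in(m/2,2m]$, one of the two output values first occurs $m$ times,
and by symmetry that value is false with probability $1/2$.
Each size in this range has probability at least $C^{-1}m^{-3/2}$.
The marked tree is the largest one, so the $r$ choices of mark give disjoint events.
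Summing over $r$, the machines with no fixed point, exactly $m$ false states and fewer than $m$ true states
have weight at least $C^{-1}m\cdot m^{-3/2}$.

Complete each of them with one true tree, rooted at a fixed point, that supplies the missing true states.
This has weight at least $C^{-1}\ell^{-3/2}$.
Thus $p_\ell q_w\ge C^{-1}m^{-1/2}\ell^{-3/2}$, which gives eq.~(\ref{Floor}).

\step{6. Fibers.}
We write $\Ot$ for bounds that hide a power of $k$.
A quantity is negligible if it is smaller than every power of $1/\ell$.
In a machine on $v\le\ell$ states, Cayley's forest formula shows that the expected number of components with period $c$ and size $s$ is
\begin{equation}
\nu_v(c,s)=\frac{p_{v-s}\,p_s}{s\,p_v}\prod_{i<c}\Big(1-\frac is\Big).
\label{Nu}
\end{equation}
Given such a component, its word is uniform and independent of its shape,
and the other states form an independent machine.

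The map $f$ sends each fiber of the component into the next.
Let their sizes, starting from a marked fiber, be $s_1,\ldots,s_c$, with $s_{c+1}=s_1$.
The expected number of marked components with these sizes is
\begin{equation}
\frac{p_{v-s}}{p_v}\;\prod_{i=1}^c\frac{e^{-s_{i+1}}s_{i+1}^{s_i}}{s_i!}\;
\Big[1-\prod_{i=1}^c\Big(1-\frac1{s_i}\Big)\Big].
\label{Loop}
\end{equation}
To see this, fix the fibers as sets and choose one cyclic state in each, in $\prod s_i$ ways.
By the matrix-tree theorem, the other states can be attached in
$\prod s_{i+1}^{s_i-1}\det(\mathbf I-\mathbf P)$ ways.
Here $\mathbf P$ is the $c\times c$ cyclic matrix with entries $P_{i,i+1}=1-1/s_{i+1}$,
so the determinant is the square bracket.

The first product in eq.~(\ref{Loop}) is the probability that a $\Poi(1)$ branching process
started from $s_1$ individuals has generations $s_c,\ldots,s_1$.
Expose the individuals one at a time.
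Each difference $s_i-s_1$ is then a value of a random walk with steps $\Poi(1)-1$, taken before time $v+1$.
By Doob's inequality with exponent $\pm v^{-1/2}$, this walk leaves
$[-k^2\sqrt v/2,\,k^2\sqrt v/2]$ in that time with probability $O(e^{-k^2/2})$.
Sum over $c$ and $s_1$. Outside an event of negligible probability, every component satisfies
\begin{equation}
|s_i-s_j|\le k^2\sqrt v\qquad\text{for all }i,j.
\label{Flat}
\end{equation}

Let $s^*$ be the largest fiber size in the machine.
By eqs.~(\ref{Nu}) and (\ref{Flat}),
\begin{equation}
\E s^*\le\sum_{c,s}\frac sc\,\nu_v(c,s)+\Ot(\sqrt v)=\Ot(\sqrt v),\qquad
\E S_v^2\le v\,\E s^*=\Ot(v^{3/2}).
\label{Moment}
\end{equation}
Next, let $I$ be an interval of length $\Ot(\sqrt\ell)$ at distance $d$ from zero.
Given $f$, the sum $S_v$ is a weighted sum of independent signs, with variance $V=\sum s_i^2$.
If $\sqrt V\le d/k$, Hoeffding's inequality makes $S_v\in I$ negligible.
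If not, the Berry--Esseen theorem bounds its probability by $Ck(|I|+s^*)/d$. Averaging over $f$,
\begin{equation}
\Pr(S_v\in I)=\Ot\Big(\frac{\sqrt\ell}{\sqrt\ell+d}\Big).
\label{Anti}
\end{equation}

\step{7. One heavy component.}
A component contributes $X=\sum a_is_i$ to $S$.
Call it heavy if $c\le k^8$ and $Ms\ge\ell/k^3$, and let $\mathcal H$ be the number of heavy components.
For heavy values of $c$ and $s$, eq.~(\ref{Nu}) is at least $\ell^{-C}$.
So eq.~(\ref{Flat}) still fails only with negligible probability when we condition on these values,
and it gives $X=Ms+\Ot(\sqrt\ell)$.

Fix $\delta>0$. Outside a negligible event, $S\ge\delta\ell$ implies $\mathcal H\ge1$.
Indeed, a uniform permutation of $r$ points has $\E\,2^{\text{cycles}}=r+1$,
so we may assume there are at most $k^2$ components. One of them then has $X\ge2\ell/k^3$.
A component with $c>k^8$ has $\sum s_i^2\le2\ell^2/k^8$ by eq.~(\ref{Flat}),
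so it reaches this value with probability at most $e^{-k^2}$.
Hence $c\le k^8$, and eq.~(\ref{Flat}) shows that the component is heavy.

Let $I$ be any interval of length at most $\sqrt\ell$, and let $t\in I$.
In a machine on $\ell'\le\ell$ states,
\begin{equation*}
\E[\mathcal H;\,S\in I]=\sum_a2^{-c}R_a,\qquad
R_a=\sum_s\nu_{\ell'}(c,s)\Pr(X+S_v\in I),\qquad v=\ell'-s.
\end{equation*}
The sums run over heavy words and sizes, so $\sum_a2^{-c}\le k^8$, and $X$ is independent of $S_v$.
Put $v_a=\ell'-t/M$, so that $t-Ms=M(v-v_a)$.
Since $M\ge k^{-3}$ and $s\ge\ell/k^3$, eqs.~(\ref{Nu}) and (\ref{Anti}) give
\begin{equation}
p_{\ell'}R_a\le\Ot(\ell^{-3/2})\sum_{v\le\ell}\frac{p_v\sqrt\ell}{\sqrt\ell+|v-v_a|}
=\Ot\Big(\ell^{-1}\big(\sqrt\ell+|v_a|\big)^{-1/2}\Big).
\label{Ra}
\end{equation}
For the last step, split the sum at $v=(\sqrt\ell+|v_a|)/2$.

In particular, $p_{\ell'}\E[\mathcal H;S\in I]=\Ot(\ell^{-5/4})$, uniformly in $\ell'$ and $I$.
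Remove one heavy component from the full machine and apply this to what is left. We get
\begin{equation*}
p_\ell\,\E[\mathcal H(\mathcal H-1);\,S\in I]\le\Ot(\ell^{-5/4})\sum_{s\ge\ell/k^3}\frac{p_s}{s}=\Ot(\ell^{-7/4}).
\end{equation*}
So, with $\ell'=\ell$ and $I\subset[\delta\ell,\ell]$,
\begin{equation}
\Pr(S\in I)=\sum_a2^{-c}R_a+\Ot(\ell^{-5/4})=\Ot(\ell^{-3/4}).
\label{Window}
\end{equation}

To prove eq.~(\ref{Density}), add up eq.~(\ref{Window}) over $O(\sqrt\ell)$ intervals that partition $[y_1\ell,y_2\ell]$.
The errors total $\Ot(\ell^{-3/4})$.
By eq.~(\ref{Moment}), $|X+S_v-Ms|\le\ell^{0.9}$ except with probability $\Ot(\ell^{-0.3})$,
and $\E\mathcal H=\Ot(\ell^{-1/2})$, so these exceptions can be dropped.
By eq.~(\ref{Nu}), with $u=s/\ell$, the contribution of a fixed word times $\sqrt\ell$ tends to
\begin{equation*}
\frac{2^{-c}}{\sqrt{2\pi}}\int_0^1\frac{\mathbf 1\{y_1\le Mu\le y_2\}}{u^{3/2}\sqrt{1-u}}\,du .
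\end{equation*}
It is at most $C2^{-c}\mathbf 1\{M\ge y_1/2\}$,
and the words of length $c$ with $M\ge y_1/2$ are a fraction at most $e^{-cy_1^2/8}$ of all such words.
So we may sum over words. The substitution $y=Mu$ gives eq.~(\ref{Density}).

\step{8. From intervals to single weights.}
Take $n=\ell+1$ and let $F'=g\circ f^\ell$, so that $F=F'\circ f$.
Split the states into two fixed halves.
Let $W$ be the set of states in the second half that have no preimage and map into the first half.
Then $\E|W|\ge\ell/(4e)$, and changing one value of $f$ changes $|W|$ by at most three.
By the bounded differences inequality, $|W|<\ell/20$ has negligible probability.

Condition on $g$, on $W$, and on $f$ outside $W$.
No orbit enters $W$, so this fixes $F$ and $F'$ outside $W$.
The images of the states in $W$ remain independent and uniform on the first half.
So the weight of $F$ is a constant plus a binomial variable with $|W|$ trials.
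Its success probability $\rho$ is the fraction of the first half on which $F'$ is true.

Outside a negligible event, $\rho=w(F)/\ell+o(1)$.
Indeed, $F'$ is uniform given its weight, so $\rho=w(F')/\ell+o(1)$ by the hypergeometric tail bound.
Also, $2w(F)-2w(F')$ is a sum of the independent signs on the cyclic states,
each multiplied by a difference of consecutive fiber sizes.
By eq.~(\ref{Flat}) the squares of these differences total $\Ot(\ell^{3/2})$,
so Hoeffding's inequality makes the sum $\Ot(\ell^{3/4})$.

Thus, when $w/\ell$ is bounded away from 0 and 1, only binomials with variance of order $\ell$ matter.
Their point probabilities are $O(\ell^{-1/2})$, consecutive ones differ by $O(1/\ell)$,
and they have negligible mass further than $k\sqrt\ell$ from their mean.
Let $P_w=\Pr(|w(F)-w|\le3k\sqrt\ell)$. Up to negligible terms,
\begin{equation}
q_w\le C\ell^{-1/2}P_w,\qquad|q_{w+1}-q_w|\le C\ell^{-1}P_w .
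\label{Smooth}
\end{equation}

If $y$ is irrational and not Liouville, then $|M-y|\ge k^{-C}$ for all words with $c\le k^8$.
For $t=y\ell+\Ot(\sqrt\ell)$ this gives $|v_a|\ge\ell k^{-C}$.
Eqs.~(\ref{Ra}) and (\ref{Window}) then give $P_w=\Ot(1/\ell)$,
and eqs.~(\ref{Smooth}) and (\ref{Floor}) prove eq.~(\ref{Background}).

\step{9. The peaks.}
Fix any $y\in(0,1)$. Let $t=2w-\ell=y\ell+O(1)$ and $I=[t,t+\ell^{0.49}]$.
By eqs.~(\ref{Window}) and (\ref{Smooth}), consecutive probabilities in this range differ by $\Ot(\ell^{-7/4})$.
Since $S$ moves in steps of two,
\begin{equation}
q_w=\frac{2}{|I|}\Pr(S\in I)+\Ot(\ell^{-1.26}).
\label{Average}
\end{equation}
It is therefore enough to find $\Pr(S\in I)$ with error $\Ot(\ell^{-0.775})$.

By eq.~(\ref{Ra}), the words with $|v_a|>\ell^{0.55}$ fall within this error.
The others, which we call near, have $M=y+O(\ell^{-0.45})$.
For a near word, the terms with $v>2\ell^{0.55}$ in eq.~(\ref{Ra}) also fall within the error.
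The remaining terms have
\begin{equation*}
\nu_\ell(c,\ell-v)=\big(1+\Ot(\ell^{-0.45})\big)\,p_v/\ell,
\end{equation*}
and these numbers total $O(\ell^{-0.725})$.
By eq.~(\ref{Moment}), for these terms $|S_v|\le\ell^{0.45}$ except with probability $\Ot(\ell^{-0.075})$.

We next find the fluctuations of $X$.
On the region (\ref{Flat}), with $c$ and $s$ given, Stirling's formula shows that eq.~(\ref{Loop}) is proportional to
\begin{equation*}
\big(1+\Ot(\ell^{-1/2})\big)\exp\Big[-\frac{c}{2s}\sum_i(s_i-s_{i+1})^2\Big].
\end{equation*}
The exponential is a Gaussian density on the hyperplane $\sum s_i=s$.
Under it, the differences $s_i-s_{i+1}$ are independent normal variables of variance $s/c$, conditioned to sum to zero.
This Gaussian has negligible mass outside the region,
and inside the region it varies by a factor $1+\Ot(\ell^{-1/2})$ across a lattice cell.
So the fiber sizes can be coupled to it within $\Ot(1)$, except with probability $\Ot(\ell^{-1/2})$.
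Summation by parts gives $X-Ms=\sum_iA_i(s_i-s_{i+1})$, whose Gaussian variance is $s\sigma^2$.
Hence, except with probability $\Ot(\ell^{-0.075})$,
\begin{equation*}
X+S_v=M(\ell-v)+\sigma\sqrt\ell\,G+O(\ell^{0.45}),
\end{equation*}
where $G$ is a standard normal variable. The exceptions contribute $\Ot(\ell^{-0.8})$ to $R_a$.

For each value of $G$, the condition $M(\ell-v)+\sigma\sqrt\ell\,G\in I$ confines $v$ to an interval.
Moving its ends by $O(\ell^{0.45})$ changes $\sum p_v/\ell$ by $O(\ell^{-0.775})$.
Replacing $\sum p_v$ by $\int(2\pi v)^{-1/2}dv$ changes it by $O(1/\ell)$. Therefore
\begin{equation*}
R_a=\frac{1}{\ell\sqrt{2\pi M}}\int_I\E\big(M\ell-t'+\sigma\sqrt\ell\,G\big)_+^{-1/2}\,dt'+\Ot(\ell^{-0.775}),
\end{equation*}
where $x_+^{-1/2}$ is zero for $x\le0$. With eqs.~(\ref{Window}) and (\ref{Average}), this gives
\begin{equation*}
\ell^{5/4}q_w=\sqrt{\frac2\pi}\sum_{a\text{ near}}\frac{2^{-c}}{\sqrt M}\;\frac1{|I|}
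\int_I\E\Big(\frac{M\ell-t'}{\sqrt\ell}+\sigma G\Big)_+^{-1/2}dt'+o(1).
\end{equation*}

A near word is not constant, so two of its partial sums differ by at least one and $\sigma^2\ge1/(2c)$.
Its term is thus at most $C2^{-c}c^{1/4}\mathbf 1\{M\ge y/2\}$, which is summable over all words.
A fixed word with $M\ne y$ is not near once $k$ is large.
For a fixed word with $M=y$, the shift $(M\ell-t')/\sqrt\ell$ tends to zero, so the expectation tends to
\begin{equation*}
\sigma^{-1/2}\,\E\,G_+^{-1/2}=\frac{\Gamma(1/4)}{2^{3/4}\sqrt{2\pi\sigma}} .
\end{equation*}
Dominated convergence gives eq.~(\ref{Peaks}).

\end{document}
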